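# A direct proof of the duality characterization of the closed cone constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonempty feasible set described by a closed convex set and a continuous mapping which is convex with respect to a closed convex cone. Boţ and Wanka proved that the closed cone constraint qualification $(CCCQ)$ holds if and only if Lagrange strong duality holds for every continuous linear objective function. We give a short proof of this theorem, valid in separated locally convex spaces. It consists of two applications of the separation theorem, both in the primal spaces, and the reflection of a finite set in an almost optimal point. Neither biconjugation nor any formula from conjugate calculus is needed.

**Key Words.** convex optimization, constraint qualifications, strong duality, separation theorem

**AMS subject classification.** 46N10, 49N15, 90C25

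## 1 Introduction

The closed cone constraint qualification of Jeyakumar, Dinh and Lee (cf. [7]) requires that a certain cone $K$, built from the conjugates of the constraints, be weak* closed. The main theorem of Boţ and Wanka (Theorem 3.2 in [4]) says that this happens exactly when every continuous linear functional can be minimized over the feasible set with Lagrange strong duality. Extensions to linear perturbations of convex objective functions can be found in [2] and [8].

The proofs known to us rest on a closure formula, which is established by an argument in the dual space. In [4] the description of $cl(K)$ is quoted from [7] and combined with a quoted sum rule for epigraphs of conjugates. The shortest route we know is the perturbational one (cf. [1], [3]). It applies the biconjugation theorem first to a perturbation function, and then, in the weak* dual, to the infimal projection of its conjugate, which must be shown to be convex with a proper closure. The sum rule is still needed to return to $K$. A more explicit argument, for linear constraint mappings, is given by Dinh, Goberna and Volle (Lemmas 5–7 in [5]). They separate in the dual space, treat vertical and nonvertical hyperplanes separately, and then use biconjugation and the Moreau–Rockafellar formula.

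In this paper we construct the approximating elements of $K$ directly. A weak* neighbourhood involves only finitely many points. We reflect them in an almost optimal point and separate the resulting polytope from the epigraph of the perturbation function. The separation gives a lower estimate, and the symmetry turns it into a two-sided one. This single step replaces both biconjugations. No degenerate hyperplane occurs, and we need neither the convexity of $K$ nor a description of the weak* continuous linear functionals.

The statements proved below are known, and our contribution is the proof. Lemma 2.1 is a classical sandwich theorem (see [9] for results of this type). Lemma 2.2 is a form of the generalized Moreau–Rockafellar formula (cf. [1], [3] and the related formulae in [6]). Controlling a slope by estimates on compact convex sets is familiar from the Clarke–Ledyaev mean value inequality (cf. [10]), and reflection is the usual device for obtaining two-sided local bounds for convex functions. We are not aware of an earlier proof of the theorem that combines them as we do.

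The paper is organized as follows. Section 2 contains the notation and two lemmas, and Section 3 the proof of the main theorem. In Section 4 the same lemmas yield the strong duality theorems of [4] for convex objective functions. Section 5 concludes.

## 2 Notation and preliminary results

Let $X$ and $Z$ be real separated locally convex spaces, for instance Banach spaces as in [4]. The dual $X^*$ carries the weak* topology. For $h:X\to\mathbb R\cup\{+\infty\}$ we write $dom(h)$ for its effective domain, $epi(h)$ for its epigraph and $h^*(p)=\sup_{x\in X}\{\langle p,x\rangle-h(x)\}$ for its conjugate. The indicator function $\delta_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

Throughout, $C\subseteq X$ is closed and convex, $S\subseteq Z$ is a closed convex cone, and $g:X\to Z$ is continuous and $S$-convex, that is,
$$tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S\qquad\forall x,y\in X,\ \forall t\in[0,1].$$
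We assume that
$$A=\{x\in C: g(x)\in -S\}\neq\emptyset .$$
Let $S^*=\{\lambda\in Z^*:\langle\lambda,s\rangle\ge0\ \forall s\in S\}$. For $\lambda\in S^*$ the function $\lambda g=\langle\lambda,g(\cdot)\rangle$ is convex, continuous and nonpositive on $A$. The condition under study is
$$(CCCQ):\qquad K:=\bigcup_{\lambda\in S^*}epi((\lambda g)^*)+epi(\delta_C^*)\ \text{ is weak* closed.}$$

By an *affine function* we always mean a continuous real-valued one. We identify $(p,r)\in X^*\times\mathbb R$ with the affine function $a=\langle p,\cdot\rangle-r$. Since $r=-a(0)$ and $\langle p,x\rangle=a(x)-a(0)$, the weak* topology becomes the topology of pointwise convergence. By the definition of the conjugate, $epi(h^*)$ becomes the set of affine minorants of $h$. Hence
$$K=\{b+c:\ b,c\text{ affine},\ b\le\lambda g\text{ on }X\text{ for some }\lambda\in S^*,\ c\le0\text{ on }C\}.\tag{1}$$

The only result we quote is the following.

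**Separation theorem** (cf. Theorem 3.4 in [11]). *Let $U,V$ be disjoint nonempty convex subsets of a real locally convex space. If $U$ is open, or if $U$ is closed and $V$ is compact, then some affine function is negative on $U$ and nonnegative on $V$.*

**Lemma 2.1** *Let $Y$ be a real locally convex space, $\varphi:Y\to\mathbb R\cup\{+\infty\}$ a convex function, $D$ a convex set meeting $dom(\varphi)$, and $\alpha\in\mathbb R$. Assume that either*

*(a) $\varphi$ is finite and continuous, and $\varphi\ge\alpha$ on $D$; or*

*(b) $\varphi$ is lower semicontinuous, $D$ is compact, and $\varphi>\alpha$ on $D$.*

*Then $\varphi$ has an affine minorant $w$ with $w\ge\alpha$ on $D$.*

**Proof.** Separate $V=D\times\{\alpha\}$ from the open set $U=\{(y,t):\varphi(y)<t\}$ in case (a), and from the closed set $U=epi(\varphi)$ in case (b). Writing the separating function as $w(y)-\tau t$, we get
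$$w(y)<\tau t\ \text{ whenever }\varphi(y)<t,\qquad w\ge\tau\alpha\ \text{ on }D.$$
For $y\in D\cap dom(\varphi)$ and $t>\varphi(y)\ge\alpha$ this gives $\tau\alpha<\tau t$. So $\tau>0$, and $w/\tau$ is the required minorant. □

The next lemma is the central step.

**Lemma 2.2** *Let $\Phi:X\times Z\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $v=\inf_{x\in X}\Phi(x,0)\in\mathbb R$. Then the constant function $v$ lies in the pointwise closure of the set of affine functions $u$ on $X$ for which there exists $\lambda\in Z^*$ with*
$$u(x)-\langle\lambda,z\rangle\le\Phi(x,z)\qquad\forall(x,z)\in X\times Z.\tag{2}$$

**Proof.** Let $F\subseteq X$ be finite and nonempty and let $\varepsilon>0$. Choose $x_0$ with $\Phi(x_0,0)<v+\varepsilon$. The convex hull $Q$ of $F\cup(2x_0-F)$ is compact and contains $x_0$. Lemma 2.1 (b), with $D=Q\times\{0\}$ and $\alpha=v-\varepsilon$, gives $u$ and $\lambda$ satisfying (2) and $u\ge v-\varepsilon$ on $Q$. By (2), $u(x_0)<v+\varepsilon$. Therefore
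$$v-\varepsilon\le u(x)=2u(x_0)-u(2x_0-x)<v+3\varepsilon\qquad\forall x\in F.\qquad\square$$

## 3 The characterization of $(CCCQ)$

For $p\in X^*$ consider the problem and its Lagrange dual
$$(P^p)\quad\inf_{x\in A}\langle p,x\rangle,\qquad\qquad (D_L^p)\quad\sup_{\lambda\in S^*}\inf_{x\in C}\{\langle p,x\rangle+\lambda g(x)\}.$$
Optimal values are denoted by $v(\cdot)$. *Strong duality* means that the two values agree and the dual supremum is attained. Since $\lambda g\le0$ on $A\ne\emptyset$, we always have $v(D_L^p)\le v(P^p)<+\infty$. In particular, as in [4], strong duality holds automatically when $v(P^p)=-\infty$.

**Lemma 3.1** *An affine function $a$ belongs to $K$ if and only if $a\le\lambda g$ on $C$ for some $\lambda\in S^*$.*

**Proof.** Necessity is clear from (1). Conversely, Lemma 2.1 (a), with $\varphi=\lambda g-a$, $D=C$ and $\alpha=0$, gives an affine $w$ with $a+w\le\lambda g$ on $X$ and $-w\le0$ on $C$. Thus $a=(a+w)+(-w)\in K$. □

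**Theorem 3.2** (cf. Theorem 3.2 in [4]) *Under the assumptions of Section 2, $(CCCQ)$ holds if and only if there is strong duality between $(P^p)$ and $(D_L^p)$ for every $p\in X^*$.*

**Proof.** "$\Rightarrow$" Let $p\in X^*$. We may assume that $v=v(P^p)$ is finite. Put
$$\Phi(x,z)=\begin{cases}\langle p,x\rangle,&\text{if }x\in C,\ z\in g(x)+S,\\+\infty,&\text{otherwise.}\end{cases}$$
The domain of $\Phi$ is closed and convex, so $\Phi$ is convex and lower semicontinuous. Moreover, $\inf_x\Phi(x,0)=v$. For this $\Phi$, inequality (2) reads
$$u(x)-\langle p,x\rangle\le\lambda g(x)+\langle\lambda,s\rangle\qquad\forall x\in C,\ \forall s\in S.$$
It forces $\lambda$ to be bounded below on the cone $S$, so $\lambda\in S^*$. Taking $s=0$, we get $u-p\in K$ by Lemma 3.1. Lemma 2.2 therefore yields
$$v-p\in cl(K)=K.$$
Hence $v\le p+\bar\lambda g$ on $C$ for some $\bar\lambda\in S^*$, which is strong duality.

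"$\Leftarrow$" Every element of $K$ is nonpositive on $A$. Conversely, let $a=\beta-p$, with $\beta\in\mathbb R$ and $p\in X^*$, be nonpositive on $A$. Then $\beta\le v(P^p)$, so strong duality gives $\bar\lambda\in S^*$ with $\beta\le p+\bar\lambda g$ on $C$. By Lemma 3.1, $a\in K$. Thus
$$K=\{a\text{ affine}: a(x)\le0\ \ \forall x\in A\},$$
and this set is closed under pointwise convergence. □

*Remark 1.* The formula $cl(K)=epi(\delta_A^*)$, which [4] takes from [7], is a by-product. The first part of the proof shows, without $(CCCQ)$, that $v(P^p)-p\in cl(K)$ whenever $v(P^p)$ is finite. Since $K$ is stable under subtraction of nonnegative constants, $cl(K)$ contains every affine function which is nonpositive on $A$. The opposite inclusion is clear.

## 4 Consequences for conjugate duality

Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex with $dom(f)\cap A\neq\emptyset$. To the problem
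$$(P)\quad\inf_{x\in A}f(x)$$
one attaches the Lagrange, Fenchel and Fenchel–Lagrange duals (cf. [4])
$$(D_L)\quad\sup_{\lambda\in S^*}\inf_{x\in C}\{f(x)+\lambda g(x)\},$$
$$(D_F)\quad\sup_{q\in X^*}\{-f^*(q)-\delta_A^*(-q)\},$$
$$(D_{FL})\quad\sup_{q\in X^*,\,\lambda\in S^*}\Big\{-f^*(q)+\inf_{x\in C}[\langle q,x\rangle+\lambda g(x)]\Big\}.$$
The infimal convolution $(f^*\Box\delta_A^*)(p)=\inf_{q\in X^*}\{f^*(q)+\delta_A^*(p-q)\}$ is called *exact* at $p$ if this infimum is attained. The following statement contains Theorems 4.3 and 4.5 of [4].

**Theorem 4.1** *Let $f$ be as above and let $(CCCQ)$ hold. Assume that either*

*(a) $f$ is finite and continuous; or*

*(b) $f$ is lower semicontinuous, and $f^*\Box\delta_A^*$ is weak\* lower semicontinuous at $0$ and exact at $0$.*

*Then $v(P)=v(D_L)=v(D_F)=v(D_{FL})$ and all three duals have optimal solutions.*

**Proof.** Put $v=v(P)<+\infty$. We have $q-f^*(q)\le f$ on $X$ and $\lambda g\le0$ on $A$. Hence the objective value of $(D_{FL})$ at $(q,\lambda)$ is at most that of $(D_L)$ at $\lambda$ and that of $(D_F)$ at $q$, and both of these are at most $v$. So it suffices to find $(q,\lambda)$ at which the objective value of $(D_{FL})$ is at least $v$. We may assume that $v\in\mathbb R$. We first find $q\in X^*$ with
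$$f^*(q)+\delta_A^*(-q)\le-v.\tag{3}$$

In case (a), Lemma 2.1 (a) gives an affine minorant $q-r$ of $f$ which is at least $v$ on $A$. Then $f^*(q)\le r$ and $\delta_A^*(-q)\le-v-r$, whence (3).

In case (b), apply Lemma 2.2 to $\Phi(x,y)=f(x+y)+\delta_A(x)$ on $X\times X$. Suppose that $u=p-r$ satisfies (2) with multiplier $-q$. Substituting $\xi=x+y$, we obtain
$$\langle q,\xi\rangle-f(\xi)+\langle p-q,x\rangle\le r\qquad\forall\xi\in X,\ \forall x\in A,$$
so $(f^*\Box\delta_A^*)(p)\le r$. Consequently $(0,-v)$ lies in the closure of $epi(f^*\Box\delta_A^*)$. Lower semicontinuity at $0$ gives $(f^*\Box\delta_A^*)(0)\le-v$, and exactness gives (3).

In both cases Theorem 3.2 provides $\lambda\in S^*$ with $\inf_{x\in C}[\langle q,x\rangle+\lambda g(x)]=-\delta_A^*(-q)$. By (3), the pair $(q,\lambda)$ has the required property. □

## 5 Conclusions

For closed convex data with a continuous constraint mapping and a nonempty feasible set, the theorem of Boţ and Wanka follows from two separations. One identifies $K$ with the set of affine functions dominated on $C$ by some $\lambda g$. The other, performed on a polytope symmetric about an almost optimal point, supplies the weak* approximation previously obtained from closure formulae for conjugates.

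## References

[1] R. I. Boţ, *Conjugate duality in convex optimization*, Lecture Notes in Economics and Mathematical Systems 637, Springer, Berlin, 2010.

[2] R. I. Boţ, S. M. Grad and G. Wanka, *On strong and total Lagrange duality for convex optimization problems*, Journal of Mathematical Analysis and Applications, 337, 1315–1325, 2008.

[3] R. I. Boţ, S. M. Grad and G. Wanka, *Generalized Moreau–Rockafellar results for composed convex functions*, Optimization, 58, 917–933, 2009.

[4] R. I. Boţ and G. Wanka, *An alternative formulation for a new closed cone constraint qualification*, Preprint 2004-20, Fakultät für Mathematik, Technische Universität Chemnitz, 2004.

[5] N. Dinh, M. A. Goberna and M. Volle, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226, 2025.

[6] S. P. Fitzpatrick and S. Simons, *The conjugates, compositions and marginals of convex functions*, Journal of Convex Analysis, 8 (2), 423–446, 2001.

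[7] V. Jeyakumar, N. Dinh and G. M. Lee, *A new closed cone constraint qualification for convex optimization*, Applied Mathematics Report AMR04/8, University of New South Wales, Sydney, 2004.

[8] V. Jeyakumar and G. M. Lee, *Complete characterizations of stable Farkas' lemma and cone-convex programming duality*, Mathematical Programming, 114, 335–347, 2008.

[9] M. Lassonde, *Hahn–Banach theorems for convex functions*, HAL archive, hal-00699215.

[10] A. S. Lewis and D. Ralph, *A nonlinear duality result equivalent to the Clarke–Ledyaev mean value inequality*, Nonlinear Analysis, 26 (2), 343–350, 1996.

[11] W. Rudin, *Functional analysis*, second edition, McGraw-Hill, New York, 1991.
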